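# Every QEALM Argument Pattern Is Needed for Short Resolution Refutations

Claude

*Autonomous unpublished manuscript*

## Abstract

QEALM is a PSPACE-complete fragment of effectively propositional logic due to Chew, Janota, Olšák and Suda. The argument lists of a QEALM clause form a tree, whereas those of a translated QBF clause form a chain. We show that none of these trees can be given up. For every non-empty QEALM clause $\Psi$ we construct problems made of chain clauses that have polynomial-size Robinson refutations, while every refutation avoiding the argument pattern of $\Psi$ is exponential. The bound holds for clausal proofs without new predicate or function symbols. These may use any sound three-premise inference and an NP oracle for propositional reasoning. The problems are translated QBFs whenever $\Psi$ has no constants other than $0,1$ and repeats no variable within a literal.

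The construction also gives an infinite hierarchy of exponentially separated instantiation calculi above IR-calc. It further gives QBFs with a single universal variable that are easy for Robinson's resolution and exponentially hard for IRM-calc and LQU⁺-Res.

## 1 Introduction

A quantified Boolean formula (QBF) can be refuted in a dedicated calculus, or translated into effectively propositional logic (EPR) and handed to a first-order prover. The two routes start from essentially the same clauses but derive different ones. A QBF calculus has one copy of each universal variable. Robinson's resolution renames its premises apart, so a resolvent may hold several independent copies.

Chew, Janota, Olšák and Suda [7] introduced a fragment that accommodates these resolvents. In a translated QBF clause, all argument lists are prefixes of one word. Their fragment QEALM lets the lists branch into a tree. They point out that branching is not needed for PSPACE-hardness, and they include it to obtain closure under Robinson's resolution.

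This raises the question of how much branching is useful. A prover can always undo a branch by identifying variables, and the QBF calculus IR-calc remains complete while doing so systematically. One might therefore hope to improve the closure theorem by finding a smaller fragment into which every Robinson refutation can be moved at polynomial cost. Bounding the degree of the tree, or the nesting of its forks, would be natural attempts.

We prove that no restriction on argument patterns achieves this, as long as proofs consist of clauses and introduce no new predicate or function symbols. Forbidding any single QEALM pattern turns some refutation of size polynomial in $n$ into one of size $2^{\Omega(n)}$. This happens even when the input has no branching at all.

### 1.1 Related Work

The closest work is by Beyersdorff, Chew, Schmidt and Suda [4], who present IR-calc as a subsystem of first-order resolution. They observe that a resolvent such as $y(v)\lor z(v')$ has no counterpart in IR-calc, but prove no separation from this. Navarro Pérez and Voronkov [12] separate ground from non-ground resolution in EPR. The QBF analogue is the separation of ∀Exp+Res from IR-calc [3, 10], which corresponds to the bottom step of our hierarchy.

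Egly [9] studies the translations of [13] that keep a truth predicate for universal literals. On these, first-order resolution simulates QU-Res, which IR-calc does not [3]. When Skolem functions are kept too, he separates it from the long-distance calculi. Both arguments work through the truth predicate, which takes clauses outside QEALM. We use the translation of [7], which eliminates that predicate. For this translation we know of no earlier proof that IR-calc or IRM-calc fails to simulate Robinson's resolution. LQU⁺-Res is already known not to simulate ∀Exp+Res [3], so there our contribution is that one universal variable suffices.

Exponential lower bounds for Robinson's resolution itself on QEALM are mentioned in [7], in connection with the semantic hardness of [2]. We need a different source of hardness, since our problems must be easy for Robinson's resolution.

Three ingredients are borrowed. Passing colours along a layered graph comes from the coloured polynomial local search principle of Krajíček, Skelley and Thapen [11], which Thapen [14] used for width lower bounds. Switching off random nodes to turn width into size is the relativisation method of Dantchev and Riis [8]. Discounting propositional hardness by an oracle follows Chen [6] and Beyersdorff, Hinde and Pich [5]. We add a colouring condition given by an arbitrary QEALM clause, and an argument over non-Herbrand structures that forces this clause's pattern into the proof.

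### 1.2 Organisation

From a QEALM clause $\Phi$ we build a problem without branching (Definition 4) and refute it in polynomial size (Lemma 1). Every short refutation must contain an almost exact copy of the pattern of $\Phi$ (Theorem 1). Different choices of $\Phi$ then characterise the unavoidable patterns (Theorem 2), give the hierarchy (Theorem 3), and give the separation with one universal variable (Theorem 4). Table 1 collects the consequences for QBF.

| Refutations requiring size $2^{\Omega(n)}$ | Universal variables | NP oracle allowed |
|---|---|---|
| Avoiding a plain QEALM pattern of maximum arity $a$ | $a$ | no |
| Avoiding a plain QEALM pattern of maximum arity $a$ | $a+n$ | yes |
| At most $\ell$ variables per argument position (IR-calc has $\ell=1$) | $3n$ | yes |
| IRM-calc and LQU⁺-Res | $1$ | no |

*Table 1: Lower bounds for QBFs whose translations have Robinson refutations of size polynomial in $n$. Plain clauses are defined in Definition 1.*

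## 2 Preliminaries

There is no equality, and every term is a variable or a constant. The constants include $0$ and $1$. We write $\Delta$ for the set of all terms. A *substitution* is a map $\Delta\to\Delta$ fixing the constants, written on the right. A clause is a finite set of literals, read as their universally quantified disjunction. A *problem* is a finite set of clauses.

We treat the arguments of a literal as a word over $\Delta$ and call these words the *lists* of the clause. The empty word is $\varepsilon$, and $s\preceq t$ means that $s$ is a prefix of $t$.

**Definition 1.** A clause is:

- *QEALM* if $\alpha=\beta$ whenever $\alpha x$ and $\beta x$ are prefixes of its lists and $x$ is a variable occurring in neither $\alpha$ nor $\beta$;
- a *chain clause* if all its lists are prefixes of one word;
- *plain* if it has no constants other than $0,1$ and no list repeats a variable.

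The first item restates [7, Definition 1]. Every chain clause is QEALM. A *chain problem* is a problem consisting of chain clauses.

**Definition 2 (Containment).** A clause $L$ *contains $\Phi$ with loss $\delta$* if there is a substitution $\tau$ such that every list of $\Phi\tau$ is a prefix of a list of $L$, and $\Phi\tau$ has $\delta$ fewer distinct variables than $\Phi$. If $\delta=0$, so that $\tau$ just renames the variables of $\Phi$, we say that $L$ *contains* $\Phi$.

Containment ignores predicate symbols and signs. It concerns only the argument pattern.

**Proof systems.** Robinson's resolution has two rules. Resolution renames its premises apart and applies a most general unifier of the pivots. Factoring applies a most general unifier of two literals in one clause. Our lower bounds hold for the following stronger systems.

**Definition 3.** A *semantic refutation* of a problem $F$ is a sequence of clauses over the predicates of $F$, ending in the empty clause. Each line is an instance of a clause of $F$, or a first-order consequence of at most three earlier lines.

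An *oracle refutation* may also infer any propositional consequence of arbitrarily many earlier lines. Here syntactically distinct atoms count as distinct propositional variables.

The *size* of a refutation is its number of lines plus its number of literal occurrences. Lines are not required to be QEALM.

### 2.1 An Observation on First-Order Structures

All our structures have domain $\Delta$, and constants denote themselves. Variable assignments are then substitutions. In particular, the identity is an assignment.

**Observation 1.** *Given a structure $M$ and a substitution $\theta$, let $P(d)$ hold in $M^\theta$ exactly when $P(d\theta)$ holds in $M$. Every clause true in $M$ is true in $M^\theta$. If $\theta$ falsifies a clause in $M$, then the identity falsifies it in $M^\theta$.*

*Proof.* A literal has the same value under $\eta$ in $M^\theta$ as under $\eta\theta$ in $M$. ∎

### 2.2 QBF Calculi and Their Connection to EPR

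Take a prenex CNF without tautological clauses, with universal variables $u_1,u_2,\dots$ in prefix order. Its *translation* [7, 13] replaces an existential variable $e$ preceded by $i$ universal variables with the atom $e(u_1\cdots u_i)$. In each clause, a literal $u_j$ is deleted and $0$ is substituted for $u_j$. A literal $\neg u_j$ is deleted and $1$ is substituted. Up to renaming variables within clauses, the translated QBFs are exactly the problems made of plain chain clauses.

For $\ell\ge0$, let $\mathrm{IR}_\ell$ be the calculus that introduces instances of input clauses, instantiates earlier lines, and resolves on identical atoms. Each line may have at most $\ell$ distinct variables in each argument position. Reading annotations as substitutions turns ∀Exp+Res proofs into $\mathrm{IR}_0$ proofs and IR-calc proofs into $\mathrm{IR}_1$ proofs [4].

**Observation 2.** *Suppose a line of a Robinson derivation from a chain problem contains $\Psi$. Then $\Psi$ is QEALM. If the problem is a translated QBF, then $\Psi$ is also plain.*

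*Proof.* Resolvents and factors of QEALM clauses are QEALM [7, Theorem 4]. In a translated QBF each variable is confined to one argument position. This persists because unification only equates terms in the same position. No new constants arise, so all lines are plain. Both properties survive renaming and passing to prefixes of lists. ∎

## 3 Forcing an Argument Pattern into a Refutation

Fix a non-empty QEALM clause $\Phi$ with $N$ variables and lists $r_1,\dots,r_k$. Fix $n\ge6$ and a padding length $q\in\{0,n\}$. Padding is needed only against the oracle.

For $b\in[k]$ let $t_b=r_by_b$, where $y_b$ is a word of $q$ distinct new variables used for no other index. Let $T$ be the set of all prefixes of $t_1,\dots,t_k$, and let $V$ be the set of their variables. A word $sx\in T$ *introduces* $x$ if $x$ is a variable not occurring in $s$. The QEALM condition gives:

> $(*)$ Each $x\in V$ is introduced by exactly one word of $T$. That word is a prefix of every word of $T$ in which $x$ occurs.

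We use a graph with layers $0,\dots,h$, where $h=3n+2$. Layer $0$ consists of the *source* $o$. Every other layer consists of $n+1$ disjoint *pairs* of nodes. There is an edge from each node to each node of the next layer. The nodes of layer $h$ are *sinks*.

**Definition 4.** The problem $F(\Phi,n,q)$ has the following clauses. Here $vw$ ranges over edges, $b$ over $[k]$, and $s$, $sa$, $sx$ over $T$. We write $s^-$ for $s$ without its last symbol.

$$
\begin{array}{lll}
(1)& A_o\\
(2)& \neg A_v\lor\bigvee_w X_{vw} & v\text{ not a sink}\\
(3)& \neg A_v\lor\neg X_{vw}\lor A_w\\
(4)& \neg A_v\lor\neg X_{vw}\lor\neg G_{w,b}(t_b)\lor G_{v,b}(t_b)\\
(5)& \neg A_v\lor\neg Y_{v,s}(s^-)\lor\bigvee_{sa\in T}Y_{v,sa}(s)\lor\bigvee_{b:\,t_b=s}G_{v,b}(s) & v\text{ a sink}\\
(6)& \neg G_{o,b}(t_b)\lor H_{t_b}(t_b)\\
(7)& \neg H_{sa}(sa)\lor H_s(s) & sa\text{ introduces no variable}\\
(8)& C_x\lor\neg H_{sx}(s0)\lor H_s(s),\quad \neg C_x\lor\neg H_{sx}(s1)\lor H_s(s) & sx\text{ introduces }x\\
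(9)& \neg H_\varepsilon
\end{array}
$$

In (5), the literal $\neg Y_{v,s}(s^-)$ is omitted when $s=\varepsilon$. Subscripts are part of predicate names and are unaffected by substitutions.

This is a chain problem of size polynomial in $n$ and the length of $\Phi$. If $\Phi$ is plain, it is the translation of a QBF with $\max_b|t_b|$ universal variables.

Put $\Phi_v=\bigvee_b G_{v,b}(t_b)$. Clauses (1)–(3) describe a path of active nodes from the source to a sink. Clauses (5) imply $\Phi_v$ at each active sink, and clauses (4) carry it back to the source. Clauses (6)–(9) say that the assignment given by the bits $C_x$ falsifies $\Phi_o$.

**Example 1.** Let $\Phi=P(x,y)\lor P(x,z)$ and $q=0$. Dropping $\neg A_v$ and the index $v$, the clauses (5) are

$$Y_x,\qquad \neg Y_x\lor Y_{xy}(x)\lor Y_{xz}(x),\qquad \neg Y_{xy}(x)\lor G_1(x,y),\qquad \neg Y_{xz}(x)\lor G_2(x,z).$$

Robinson's resolution derives $G_1(x,y)\lor G_2(x,z)$. The same steps in IR-calc identify $y$ with $z$, which loses the case where $C_y$ and $C_z$ differ.

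### 3.1 Short Refutations

**Lemma 1 (Upper bound).** *$F(\Phi,n,q)$ has an $\mathrm{IR}_k$ refutation and a Robinson refutation of size polynomial in $n$ and the length of $\Phi$.*

*Proof.* We first give the $\mathrm{IR}_k$ refutation.

**Sinks.** Start with (5) for $s=\varepsilon$. Repeatedly resolve a literal $Y_{v,s}(s^-)$ against (5) for $s$. After $|T|-1$ steps we have $\neg A_v\lor\Phi_v$.

**Earlier layers.** Suppose $\neg A_w\lor\Phi_w$ has been derived for every $w$ in the layer after $v$. Resolving it with the $k$ clauses (4) and with (3) gives $\neg A_v\lor\neg X_{vw}\lor\Phi_v$. Resolving these clauses successively with (2) gives $\neg A_v\lor\Phi_v$. At the source, (1) yields $\Phi_o$.

**Source.** For $U\subseteq T$ write $E_U=\bigvee_{s\in U}H_s(s)$. By (6) we obtain $E_U$ for $U=\{t_1,\dots,t_k\}$. While $U\ne\{\varepsilon\}$, take a longest word $sa\in U$ and put $U'=(U\setminus\{sa\})\cup\{s\}$.

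If $sa$ introduces no variable, then (7) gives $E_{U'}$. Otherwise, by $(*)$ and maximality of the length, $a$ occurs in no other literal of $E_U$. Instantiating $a$ by $0$ and by $1$ and using (8) gives $C_a\lor E_{U'}$ and $\neg C_a\lor E_{U'}$, which resolve to $E_{U'}$. Each word is removed at most once. We finish with (9).

Every variable in position $i$ of a line is the $i$-th symbol of some $t_b$. So this is an $\mathrm{IR}_k$ refutation, and its size is polynomial.

**Robinson's rules.** Now rename premises apart. In a step with (4), (6), (7) or (8), all variables of the input clause occur in the pivot. The most general unifier restores their names and, for (8), performs the required instantiation. In a step with (5), the only possible variable outside the pivot is the one introduced by $s$. By $(*)$ it is new to the derived clause anyway.

The remaining steps have nullary pivots. They may produce two variable-disjoint copies of $\Phi_v$ or of $E_{U'}$. Factoring corresponding literals merges the copies in at most $k$ steps. ∎

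A *colouring* is a tuple $\Gamma=(\Gamma_1,\dots,\Gamma_k)$ of relations on $\Delta$, where $\Gamma_b$ has arity $|t_b|$. It is *good* if it satisfies the clause $\bigvee_b\Gamma_b(t_b)$. In a structure, $G_v$ denotes the colouring $(G_{v,b})_b$.

**Lemma 2.** *Let $v$ be a sink with $A_v$ true. The predicates $Y_{v,s}$ can be interpreted so that the clauses (5) for $v$ hold if and only if $G_v$ is good.*

*Proof.* Necessity follows from the derivation of $\neg A_v\lor\Phi_v$ above.

Suppose $G_v$ is good. Make $Y_{v,s}(d)$ false exactly when some assignment $\theta$ with $s^-\theta=d$ falsifies all the atoms $G_{v,b}(t_b)$ with $s\preceq t_b$.

Assume $\theta$ falsifies (5) for $s$. For each $sa\in T$ there is then an assignment that agrees with $\theta$ on $s$ and falsifies all $G_{v,b}(t_b)$ with $sa\preceq t_b$. By $(*)$, a variable occurring in extensions of two different words $sa$ already occurs in $s$. These assignments therefore combine into one that agrees with $\theta$ on $s$. It falsifies all $G_{v,b}(t_b)$ with $s\preceq t_b$, including those with $t_b=s$.

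For $s=\varepsilon$ this contradicts goodness. Otherwise $Y_{v,s}(s^-\theta)$ is false, so $\theta$ satisfies (5) after all. ∎

### 3.2 The Lower Bound

Let $6\le m\le n$. Let $\Pi$ be a semantic refutation of $F(\Phi,n,q)$, or an oracle refutation if $q=n$. We work towards a contradiction from the following assumption.

> $(\dagger)$ $\Pi$ has size $S\le(4/3)^m$, and no line of $\Pi$ contains $\Phi$ with loss less than $2m$.

We will consider structures in which only the clauses (4) of one edge can fail. A line that does not nearly contain $\Phi$ will be unable to prevent us from moving this failure to another layer.

A *restriction* consists of three choices:

- one *live* and one *dead* node in each pair, the source being live;
- a truth value $\kappa_v$ for each dead node $v$;
- an assignment $c:V\to\{0,1\}$, also used as a substitution.

A node $v$ *owns* the predicates $X_{vw}$, $G_{v,b}$ and $Y_{v,s}$. A clause *mentions* $v$ if it uses a predicate owned by $v$. It is *narrow* if it mentions nodes from at most $m$ pairs. It is *trivial* if, for some dead $v$, setting all predicates owned by $v$ constantly to $\kappa_v$ makes one of its literals true.

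**Definition 5 (Anchoring).** Let $L$ be a clause and $D$ a set of nodes. A word $e$ of length $|r_b|$ is *$b$-anchored* in $(L,D)$ if it is a prefix of the list of a positive literal of $L$ whose predicate is either

- $G_{v,b}$ with $v\in D\cup\{o\}$, or
- $H_{r_by}$ with $y$ a non-empty prefix of $y_b$.

A substitution $\tau$ is *anchored* in $(L,D)$ if $r_b\tau$ is $b$-anchored for every $b$. It *matches* $c$ if there is a substitution $\rho$ with $r_b\tau\rho=r_bc$ for every $b$.

**Lemma 3 (Restriction).** *Under $(\dagger)$, some restriction has the following properties for every line $L$ of $\Pi$.*

- **(R1)** *$L$ is trivial or narrow.*
- **(R2)** *Suppose $L$ is narrow and $D$ is a set of live non-source nodes mentioned by $L$. If some substitution is anchored in $(L,D)$, then some substitution anchored in $(L,D)$ does not match $c$.*
- **(R3)** *If $q=n$, no atom of $L$ with a predicate $G_{v,b}$ has a list ending in $y_bc$.*

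*Proof.* Make all choices uniformly and independently.

Suppose $L$ mentions nodes from $m+1$ pairs, and select one corresponding literal for each pair. With probability $1/4$, its owner $v$ is dead and $\kappa_v$ makes it true. These events are independent. Hence (R1) fails for $L$ with probability at most $(3/4)^{m+1}$.

For (R2), fix the live nodes and a narrow line $L$. There are at most $2^m$ sets $D$. For each one admitting an anchored substitution, fix such a substitution $\tau$. This choice does not depend on $c$. Every $r_b\tau$ is a prefix of a list of $L$, so by $(\dagger)$ the clause $\Phi\tau$ has at most $N-2m$ variables.

If $\tau$ matches $c$ through $\rho$, then $\rho$ sends these variables into $\{0,1\}$, and their images determine $c$ on all $N$ variables of $\Phi$. So $\tau$ matches $c$ with probability at most $2^{-2m}$. Hence (R2) fails for $L$ with probability at most $2^{-m}$.

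Each atom violates (R3) with probability at most $2^{-n}\le2^{-m}$. The total probability of failure is therefore at most

$$S\left((3/4)^{m+1}+2\cdot2^{-m}\right)\le \tfrac34+2\left(\tfrac23\right)^m<1. \qquad ∎$$

Fix such a restriction.

**Definition 6 (State).** For $1\le j<h$, a *state with break $j$* is a structure with the following properties.

- **(S1)** $A_v$ is true exactly for live $v$, and $C_x$ is true exactly when $xc=1$. Predicates owned by a dead node $v$ are constantly $\kappa_v$.
- **(S2)** The live non-source nodes are partitioned into $n+1$ paths from layer $1$ to layer $h$. The source is prepended to one of them, giving the *main path* $o=v_0,v_1,\dots,v_h$. For live $v$, the atom $X_{vw}$ is true exactly when $w$ follows $v$.
- **(S3)** $G_v=G_w$ whenever $w$ follows $v$, except possibly for $v=v_j$.
- **(S4)** Clauses (5)–(9) hold.
- **(S5)** There is a substitution $\rho$ such that $d\rho=sc$ whenever $H_s(d)$ is false, and $d\rho=t_bc$ whenever $G_{o,b}(d)$ is false.

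A clause is *exposed* if, for some $j$, it is false in a state with break $j$ and mentions no node of layer $j$.

Trivial clauses hold in every state. By (R1), any line of $\Pi$ that is false in a state is narrow.

**Lemma 4.** *The empty clause is exposed. No instance of an input clause is exposed.*

*Proof.* For the first claim it suffices to construct one state. Choose any paths as in (S2), set the predicates prescribed by (S1) and (S2), and put $j=1$. Let $\rho$ send every variable to $0$. Make $H_s(d)$ false exactly when $d\rho=sc$. For $v\in\{v_0,v_1\}$, make $G_{v,b}(d)$ false exactly when $d\rho=t_bc$. Give the other live nodes the everywhere-true colouring, and use Lemma 2 at live sinks.

Clauses (6) and (9) are immediate. Suppose $H_s(s\theta)$ is false, so that $s\theta\rho=sc$. If $a$ is a constant or occurs in $s$, then $(sa)\theta\rho=(sa)c$, which verifies (7). If $sx$ introduces $x$, then $H_{sx}$ is false on $s\theta$ followed by the constant $xc$. This verifies one clause of (8), and the other is satisfied by its literal on $C_x$.

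For the second claim, the only input clauses that can fail in a state with break $j$ are clauses (4) with $v=v_j$. All their instances mention $v_j$. ∎

The next lemma is the heart of the argument.

**Lemma 5 (Moving the break).** *Assume $(\dagger)$ and let $L$ be an exposed line of $\Pi$. There are states $M_1,\dots,M_{h-1}$, where $M_i$ has break $i$, such that:*

1. *the identity assignment falsifies $L$ in every $M_i$;*
2. *if $q=n$, each atom of $\Pi$ has the same value in all $M_i$ under the identity assignment.*

*Proof.* Let $M$ be a state with break $j$ witnessing that $L$ is exposed, and let $\theta$ falsify $L$ in $M$. The structure $M^\theta$ is again a state with break $j$. Indeed, (S1)–(S3) are inherited, (S4) follows from Observation 1, and (S5) holds with $\theta\rho$ in place of $\rho$. We may therefore assume that the identity falsifies $L$ in $M$.

Let $W$ be the set of live non-source nodes mentioned by $L$. Then $|W|\le m$ and $v_j\notin W$. Put $D=W\cap\{v_1,\dots,v_j\}$. Anchoring now always refers to $(L,D)$. Let $\Gamma$ be the common colouring of $v_0,\dots,v_j$. All literals of $L$ are false, so (S5) gives

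$$e\rho=r_bc\quad\text{for every $b$-anchored word }e. \tag{10}$$

**Two new colourings.** Write words of length $|t_b|$ as $ef$ with $|e|=|r_b|$. Define:

- $\Gamma^+_b(ef)$ is false exactly when $\Gamma_b(ef)$ is false and $e$ is $b$-anchored;
- $\Gamma^-_b(ef)$ is false exactly when $\Gamma_b(ef)$ is false and either $e$ is $b$-anchored or $f=y_bc$.

The colouring $\Gamma^+$ is good. Otherwise a falsifying assignment would be an anchored substitution. By (R2), some anchored substitution would then fail to match $c$, contrary to (10).

**New source predicates.** Let $s=r_by$ with $y$ a non-empty prefix of $y_b$. Such a word determines $b$. Make $H'_s(ef)$ false exactly when $H_s(ef)$ is false and either $e$ is $b$-anchored or $f=yc$. For all other $s$ put $H'_s=H_s$.

We claim that (6)–(9) and (S5) still hold when $G_o$ is $\Gamma^-$ and $H$ is $H'$. We have only changed atoms from false to true, so (S5) holds. Clause (9) holds because $H_\varepsilon$ is unchanged.

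A clause among (6)–(8) could only fail if the predicate of its negative $G$- or $H$-literal has changed. Its positive $H$-literal then has predicate $H_{r_by}$, where $b$ is the index of the changed predicate and $y\preceq y_b$ is possibly empty.

Suppose $H'_{r_by}(ef)$ is false. Then $H_{r_by}(ef)$ was false, and $e$ is $b$-anchored or $f=yc$. The latter holds automatically when $y$ is empty. If $yx\preceq y_b$, clause (8) requires $H'_{r_byx}$ to be false on $ef$ followed by $xc$. If $y=y_b$, clause (6) requires $\Gamma^-_b(ef)$ to be false. In both cases the corresponding atom was false in $M$, and our definitions keep it false. This proves the claim.

**New paths.** Keep only the path edges of $M$ that leave a node of $W\cup\{o\}$. Together with the nodes of $W$, these edges form at most $m+1\le n+1$ disjoint paths, which we call *pieces*.

No piece uses the edge $v_jv_{j+1}$, so each piece has a single colouring in $M$. Call a piece *early* if it lies within $v_0,\dots,v_j$. Any other piece has the same colouring as the sink of its path, and this colouring is good by Lemma 2.

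Give the pieces distinct labels from $[n+1]$. In each layer from $1$ to $h$, extend the induced labelling to a bijection between the live nodes and $[n+1]$. Nodes with equal labels form the new paths. Each contains at most one piece. The new main path is the one containing the source's piece, which is early.

Define $M_i$ using these paths and the following colourings:

- the main path has $\Gamma^-$ up to layer $i$, and $\Gamma^+$ afterwards;
- any other path containing an early piece has $\Gamma^+$;
- a path containing a piece that is not early has that piece's old colouring;
- the remaining paths have the everywhere-true colouring.

Use $H'$ for $H$, and set the predicates prescribed by (S1) and (S2). Since $j<h$, a sink in $W$ is not in an early piece. It keeps its colouring, and we keep its $Y$-predicates too. Every other live sink has a good colouring that does not depend on $i$. We choose its $Y$-predicates by Lemma 2, in the same way for all $i$. Then $M_i$ is a state with break $i$.

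**The two conclusions.** Nodes in $W\cup\{o\}$ keep their successors, and nodes in $W\setminus D$ keep their colourings. So the only predicates of $L$ that can change are $G_{v,b}$ with $v\in D\cup\{o\}$, and $H_{r_by}$ with $y$ a non-empty prefix of $y_b$. Their atoms change only from false to true, so negative literals of $L$ stay false. A positive literal of $L$ on such a predicate begins with a $b$-anchored word, so it stays false as well. This proves the first conclusion.

The states $M_i$ differ only in whether a node of the main path has $\Gamma^-$ or $\Gamma^+$. The relations $\Gamma^-_b$ and $\Gamma^+_b$ differ only on words ending in $y_bc$. The second conclusion follows from (R3). ∎

**Theorem 1 (Lower bound).** *Let $\Phi$ be a non-empty QEALM clause, let $6\le m\le n$, and let $q\in\{0,n\}$. Every semantic refutation of $F(\Phi,n,q)$ of size at most $(4/3)^m$ has a line containing $\Phi$ with loss less than $2m$. For $q=n$ the same holds for oracle refutations.*

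*Proof.* Assume $(\dagger)$. By Lemma 4 there is a first exposed line $L$, and it is not an instance of an input clause. Take the states $M_i$ of Lemma 5.

Suppose $L$ is a first-order consequence of at most three earlier lines. The non-trivial ones are narrow. Together they mention nodes in at most $3m$ of the $3n+1$ layers $1,\dots,h-1$. Choose a layer $i$ in this range that they miss. As $L$ is false in $M_i$, so is some premise. That premise is non-trivial, and hence exposed.

Suppose instead that $q=n$ and $L$ is a propositional consequence of earlier lines. Under the identity assignment, all $M_i$ induce the same valuation of the atoms of $\Pi$. This valuation falsifies $L$, and therefore some premise $L'$. So $L'$ is false in every $M_i$ and is narrow. Choosing a layer $i\in\{1,\dots,h-1\}$ that it misses shows that $L'$ is exposed.

Both cases contradict the choice of $L$. ∎

### 3.3 Consequences for Fragments and Calculi

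**Definition 7.** A clause $\Psi$ is *unavoidable* for a class of problems if the class has a sequence $F_n$ such that:

- $F_n$ has size polynomial in $n$, and so does its shortest Robinson refutation;
- every oracle refutation of $F_n$ in which no line contains $\Psi$ has size $2^{\Omega(n)}$.

**Theorem 2 (Unavoidable patterns).** *Let $\Psi$ be a non-empty clause.*

1. *$\Psi$ is unavoidable for chain problems if and only if it is QEALM.*
2. *$\Psi$ is unavoidable for translated QBFs if and only if it is plain and QEALM.*

*If $\Psi$ has maximum arity $a$, the QBFs in the second item can be chosen with $a+n$ universal variables. For the bound against semantic refutations, $a$ universal variables suffice.*

*Proof.* If $\Psi$ fails the stated condition, then by Observation 2 no line of a Robinson refutation contains it. Robinson refutations are oracle refutations, so $\Psi$ is not unavoidable.

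Conversely, let $\Phi$ be the disjunction of $2n$ variable-disjoint copies of $\Psi$. It is QEALM, and it is plain if $\Psi$ is. Take $F_n=F(\Phi,n,n)$, which has a short Robinson refutation by Lemma 1.

By Theorem 1, an oracle refutation of size at most $(4/3)^n$ has a line containing $\Phi$ with loss less than $2n$. If the witnessing substitution reduced the number of variables in every copy of $\Psi$, the loss would be at least $2n$. So it merely renames some copy, and the line contains $\Psi$. For semantic refutations, the same argument applies to $F(\Phi,n,0)$. ∎

This determines how far the closure theorem of [7] can be improved. Call a set of clauses a *pattern fragment* if it includes every clause contained in one of its members. Oracle refutations confined to a pattern fragment simulate Robinson's resolution on chain problems with polynomial overhead if and only if the fragment includes all of QEALM.

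The next result shows that each additional copy of the universal variables helps exponentially.

**Theorem 3 (Hierarchy).** *For every fixed $\ell\ge0$ and all $n\ge6$ there is a QBF of size polynomial in $n$, with $3n$ universal variables, whose translation has the following properties.*

1. *It has polynomial-size refutations in $\mathrm{IR}_{\ell+1}$ and in Robinson's resolution.*
2. *Every oracle refutation whose lines have at most $\ell$ distinct variables in each argument position has size greater than $(4/3)^n$.*

*In particular, IR-calc does not simulate Robinson's resolution on translated QBFs, even when it may infer any propositional consequence in one step.*

*Proof.* Let $\Phi$ have $\ell+1$ literals of arity $2n$, whose $N=2n(\ell+1)$ arguments are distinct variables. Take $F(\Phi,n,n)$. The first item is Lemma 1.

A line as in the second item has at most $2n\ell=N-2n$ variables in its first $2n$ positions. It cannot contain $\Phi$ with loss less than $2n$. Apply Theorem 1 with $m=n$. ∎

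Without the oracle, a single universal variable is enough. In that case merging and resolution on universal literals do not help either.

**Theorem 4 (One universal variable).** *For $n\ge6$ there are QBFs $Q_n$ with one universal variable and $O(n^4)$ literal occurrences such that:*

1. *the translation of $Q_n$ has a polynomial-size Robinson refutation;*
2. *every IRM-calc or LQU⁺-Res refutation of $Q_n$ has size greater than $\frac14(4/3)^n$;*
3. *for $12\le\delta\le2n$, the shortest $\mathrm{IR}_{2n-\delta}$ refutation of the translation has size between $(4/3)^{\lfloor\delta/2\rfloor}$ and $2^\delta n^{O(1)}$.*

*Proof.* See Appendix A. ∎

The third item shows that the relation between size and loss in Theorem 1 is optimal, up to polynomial factors and the constant in the exponent.

## 4 Conclusion

The branching allowed by QEALM is exactly what short resolution refutations of chain problems require. Robinson's rules never produce any other argument pattern, and each QEALM pattern is indispensable on some family. Within QEALM, renaming variables apart is a source of exponential speed-up over IR-calc that propositional reasoning cannot replace.

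Our bounds do not cover proofs that introduce names for subclauses. It would be interesting to know whether nullary names, as used in clause splitting, can avoid nested forks at polynomial cost, or whether names of higher arity are necessary.

## A Proof of Theorem 4

Let $\Phi=P(x_1)\lor\dots\lor P(x_{2n})$, and let $Q_n$ be the QBF whose translation is $F(\Phi,n,0)$. It has one universal variable $u$. The graph has $O(n^3)$ edges, so $Q_n$ has $O(n^4)$ literal occurrences. The first item is Lemma 1.

For the second item, Theorem 1 with $m=n$ shows that every semantic refutation with only ground lines has size greater than $(4/3)^n$. We convert a refutation in either calculus into such a refutation, at most four times as large. Each line $K$ is replaced by two ground clauses $K_0,K_1$, which may coincide. Call an existential variable *outer* if it precedes $u$, and *inner* otherwise. Outer literals are left unchanged.

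**IRM-calc.** With one universal variable, an inner literal is unannotated or carries one of $0,1,*$. Apart from axioms, the rules of [3] are as follows.

- Instantiation gives all unannotated inner literals the same annotation.
- Merging replaces two differently annotated copies of a literal by a copy annotated with $*$.
- Resolution applies if both pivots are unannotated, both carry $0$, or both carry $1$. It also applies if exactly one pivot is unannotated. The rest of that premise is then instantiated with the other pivot's annotation.

To form $K_a$, replace an unannotated inner literal $l$ by $l(a)$. Replace $l^0$ by $l(0)$, $l^1$ by $l(1)$, and $l^*$ by $l(0)\lor l(1)$.

Axioms become instances of input clauses. Instantiation and merging become repetitions or weakenings. A resolution step with no $*$ on a pivot becomes one ground resolution step for each $a$. In the remaining case the premises are $B\lor l^*$ and $B'\lor\bar l$. The required clause $B_a\lor B'_0\lor B'_1$ follows from the three clauses

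$$B_a\lor l(0)\lor l(1),\qquad B'_0\lor\bar l(0),\qquad B'_1\lor\bar l(1).$$

**LQU⁺-Res.** A line consists of an existential part $B$ and at most one of $u,\neg u,u^*$. Write $B(a)$ for $B$ with argument $a$ given to its inner literals. Define

$$K_a=\begin{cases}B(a)&\text{if }K=B,\\ B(0)&\text{if }K=B\lor u,\\ B(1)&\text{if }K=B\lor\neg u,\\ B(0)\lor B(1)&\text{if }K=B\lor u^*.\end{cases}$$

Axioms again become instances of input clauses. We check the other rules of [1].

- Universal reduction applies only when $B$ has no inner literals. It leaves $K_0$ and $K_1$ unchanged.
- Resolution on $u$ derives $B\lor B'$ from $B\lor u$ and $B'\lor\neg u$. Its two ground clauses are weakenings of $B(0)$ and $B'(1)$ respectively.
- Resolution on an outer variable may merge universal literals into $u^*$. Each ground clause of the conclusion is a weakening of a resolvent of two ground clauses of the premises.
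- Resolution on an inner variable cannot merge. If neither premise has $u^*$, each ground clause of the conclusion needs one ground resolution step. Otherwise one premise has $u^*$ and the other has no universal literal. The conclusion then follows from three ground clauses, as for IRM-calc.

This proves the second item.

**The trade-off.** A line of an $\mathrm{IR}_{2n-\delta}$ refutation has at most $2n-\delta$ variables. It can contain $\Phi$ only with loss at least $\delta$. Theorem 1 with $m=\lfloor\delta/2\rfloor$ gives the lower bound.

For the upper bound, take each of the $2^\delta$ assignments $\sigma:\{x_1,\dots,x_\delta\}\to\{0,1\}$. Applying $\sigma$ throughout the derivation of $\Phi_o$ in Lemma 1 derives $\Phi_o\sigma$ with at most $2n-\delta$ variables per line. Eliminate its non-ground literals as in that lemma. Resolve its ground $G$-literals using instances of (6) and the clauses (8), and remove $H_\varepsilon$ by (9). This leaves

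$$\bigvee_{i\le\delta,\ x_i\sigma=0}C_{x_i}\ \lor\bigvee_{i\le\delta,\ x_i\sigma=1}\neg C_{x_i}.$$

These are all $2^\delta$ full clauses on $C_{x_1},\dots,C_{x_\delta}$, and they resolve to the empty clause in $2^\delta-1$ steps. ∎
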